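# Iterated Ridge Regression with Frequent Directions: One Pass for Each Order of Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequent Directions (FD) has been proposed as a way to reproduce the bias and variance of ridge regression from a small summary of a data stream. Ridge regression is the first of a family of estimators: refitting its residuals gives iterated ridge regression of order $r$, whose bias operator is the $r$-th power of the ridge bias operator, up to sign. We show that matching the mean-squared error of this estimator in small space takes exactly $\lceil r\rceil$ passes. With that many passes, a deterministic extension of FD comes within a factor $1+\theta$, using a number of rows proportional to the effective dimension. With fewer passes, every algorithm that comes within a constant factor needs $\Omega(d^2)$ bits, even when the effective dimension is constant. Thus one pass cannot go beyond the order of ridge regression, and no constant number of passes matches principal component regression or gradient flow in subquadratic space.

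## 1 Introduction

Suppose that the rows of $A\in\mathbb R^{n\times d}$ and the entries of $y=Ax_0+\varepsilon$ arrive in a stream. Write $K=A^\top A$ and $H=K+\gamma I$, where $\gamma>0$. Ridge regression returns $x_1^\star=H^{-1}A^\top y$. Storing $K$ takes $d^2$ words, so Shi and Phillips (2021) replaced it by a Frequent Directions sketch.

Dickens (2020) set a more demanding goal for such a sketch: its bias and variance should be within a *relative* error of those of ridge regression, for every $x_0$. He also studied, as a separate optimization problem, how further passes improve the solution.

Relative error is demanding because the ridge bias is small on strong directions. Along an eigenvalue $\lambda$ of $K$, it is only a $\gamma/(\lambda+\gamma)$ fraction of the signal. Many standard estimators have smaller bias still. Refitting the residuals,

$$x^\star_{r+1}=x^\star_r+H^{-1}A^\top(y-Ax^\star_r),$$

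gives *iterated ridge regression*, or iterated Tikhonov regularization, for which

$$\mathsf{bias}(x_r^\star)=-\gamma^rH^{-r}x_0. \tag{1}$$

The case $r=2$ is bias-corrected ridge regression. The order $r$ is known as the *qualification* of the method. Principal component regression (PCR) and gradient flow have infinite qualification.

Say that an algorithm *matches* an estimator if its mean-squared error (MSE) is at most a constant multiple of that estimator's MSE on every instance. We ask two questions.

1. **What does a pass buy statistically?** Which orders $r$ can a small sketch match in $p$ passes?
2. **Does streaming saturate?** Is there an order that no $p$-pass algorithm can exceed without essentially storing $K$?

### 1.1 Contributions

Both questions have the same threshold, $r=p$. Let $d_\gamma=\operatorname{tr}(KH^{-1})$ be the effective dimension.

1. **Upper bound.** We give a deterministic $p$-pass sketch $\hat K$ with $\|K^q-\hat K^q\|\le\Delta^q$ for $q=1,\dots,p$, where $\Delta$ is the usual FD error bound. For every real $r\in[1,p]$, it yields an estimator whose MSE is at most $1+\theta$ times that of $x_r^\star$. The space is $O(pd(1+rd_\gamma/\theta))$ words, whatever the condition number.
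2. **Lower bound.** For every fixed $r>p$, any $p$-pass algorithm that matches $x_r^\star$ needs $\Omega(d^2)$ bits. The algorithm may be randomized and nonlinear in $y$. The hard instances have constant effective dimension and polynomial condition number.

Table 1 gives the quantitative form.

| Target | Passes | Sufficient (words) | Necessary (bits) |
|---|---|---|---|
| $x_r^\star$ | $p\ge r$ | $O(d\ell)$ | |
| $x_r^\star$ | $p=1<r$ | $O(dm_*)$ | $\Omega(dm_*)$ |
| $x_r^\star$ | $1<p<r$ | $O(dm_*)$ | $\Omega(m_*^2)$ |
| PCR, gradient flow | any constant | $O(d^2)$ | $\Omega(d^2)$ |

*Table 1: Space for matching the MSE when $d_\gamma\le\ell$ and $\|K\|\le\kappa\gamma$. Here $p$ and $r$ are fixed and $m_*=\min\{d,\ell\kappa^{r/p-1}\}$. The last row holds already for $\kappa=d$ and constant $\ell$.*

### 1.2 Related Work

Wang et al. (2017) analyse the bias and variance of randomly sketched ridge regression. For FD, Shi and Phillips (2021) bound the squared prediction bias up to a factor that grows with $\|K\|^2/\gamma^2$. Dickens (2020) states a bound without such a factor, but that bound fails in general (Remark 1), so we use a different estimator even for $r=1$.

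The iterative solvers of Dickens (2020) and Kacham and Woodruff (2022) guarantee error $\zeta^t\|x_1^\star\|$ after $t$ steps. The bias in (1) can be as small as $\kappa^{-r}\|x_0\|$, so at a fixed contraction factor $\zeta$ such a guarantee calls for order $\log\kappa$ passes. Wan and Fang (2026) use FD to obtain near-minimax rates from independent samples. Our design is fixed and arbitrarily ordered, and our comparison is made instance by instance.

Qualification and saturation are classical (Engl et al., 1996; Bauer et al., 2007), as are error bounds for projection methods that stop improving beyond a fixed order (Plato and Vainikko, 1990). Dhillon et al. (2013), Ali et al. (2019) and Kim et al. (2026) compare the risks of spectral estimators without memory constraints.

The closest lower bounds are for one pass. Dagan et al. (2019) show that unregularized regression needs $\Omega(d^2)$ bits, using a system in which all but one of the targets vanish. Price and Xun (2024) limit the accuracy of one-pass PCA in terms of the spectral ratio. The bounds of Dereziński et al. (2026) allow many rounds, but only matrix-vector access.

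**Our Approach.** The upper bound applies a block Krylov Nyström approximation (Tropp and Webber, 2023) to the part of $K$ that FD discards. Its analysis adapts the polynomial exactness argument of Beckermann et al. (2018) for low-rank updates; see also Chen and Hallman (2023) and Persson et al. (2025).

The lower bound combines the path Laplacian familiar from optimization (Nesterov, 2004), pointer chasing (Nisan and Wigderson, 1993; Guruswami and Onak, 2013), and a transportation inequality (Bobkov and Götze, 1999). The main new step is a construction that places $x_0$ exactly in the top eigenspace while the targets reveal nothing about the instance.

**Paper Outline.** Section 2 fixes notation. Section 3 presents the sketch and its statistical properties, and Section 4 presents the lower bounds. Full proofs are in the appendices.

## 2 Preliminaries and Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the Löwner order, and $X^+$ for the pseudoinverse. Eigenvalues $\lambda_i(\cdot)$ are listed in decreasing order, and $\Delta_k=\sum_{i>k}\lambda_i(K)$.

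**Frequent Directions.** FD (Liberty, 2013) maintains $B\in\mathbb R^{m\times d}$, initially zero. Each new row is placed in the last row of $B$. Then, with $BB^\top=U\operatorname{diag}(\pi_1\ge\dots\ge\pi_m)U^\top$, it sets

$$B\leftarrow TB,\qquad T=\operatorname{diag}\Big(\sqrt{1-\pi_m/\pi_j}\Big)_{j\le m}\,U^\top. \tag{2}$$

We use the convention $0/0=1$, so this step always clears the last row.

**Theorem 1** (Ghashami et al., 2016). *The error $E=K-B^\top B$ satisfies $0\preceq E\preceq\Delta I$, where $\Delta=\min_{k<m}\Delta_k/(m-k)$.*

Put $b=\Delta/\gamma$. If $k$ is the number of eigenvalues above $\gamma$, then $k+\Delta_k/\gamma\le2d_\gamma$. Hence, for $0<b_0\le1$,

$$m\ge1+2d_\gamma/b_0\quad\Longrightarrow\quad b\le b_0. \tag{3}$$

**Modelling Assumptions.** The noise has mean zero and covariance $\sigma^2I$. We make no assumption on the rank of $A$. The risk is

$$\mathsf{MSE}(\hat x)=\mathbb E\|\hat x-x_0\|^2=\|\mathsf{bias}(\hat x)\|^2+\operatorname{tr}\mathsf{var}(\hat x).$$

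**Spectral Estimators.** A filter is a function $\phi:[0,\infty)\to[0,1]$ with $\phi(0)=1$. It defines the estimator $g(K)A^\top y$, where $g(t)=(1-\phi(t))/t$. The MSE of this estimator is

$$\|\phi(K)x_0\|^2+\sigma^2\sum_iV(\lambda_i(K)),\qquad V(t)=\frac{(1-\phi(t))^2}{t},\quad V(0)=0. \tag{4}$$

For real $r\ge1$, we define $x_r^\star$ by the filter $\phi_r(t)=(\gamma/(t+\gamma))^r$ and write $g_r$ for its function $g$, with $g_r(0)=r/\gamma$. PCR has $\phi(t)=\mathbf 1\{t\le\gamma\}$. Gradient flow at time $1/\gamma$ has $\phi(t)=e^{-t/\gamma}$.

**Streaming Model.** A $p$-pass algorithm reads the pairs $(a_i,y_i)$ in the same order $p$ times. It uses $s$ bits if it retains at most $s$ bits between rows. Its updates and output may be arbitrary measurable functions, and randomness is free.

Upper bounds count real words, as is usual for FD. Appendix D shows that words of logarithmic length suffice on polynomially bounded inputs, so the upper and lower bounds are comparable.

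## 3 Statistical Properties of Krylov Frequent Directions

Algorithm 1 makes two additions to FD. It applies each shrinking step to the targets as well as the rows. It then spends the remaining passes learning how the discarded matrix $E$ acts on the retained directions.

> **Algorithm 1: Krylov Frequent Directions (KFD)**
>
> **Input:** the stream $(a_i,y_i)$, sketch size $m$, number of passes $p$.
>
> 1. In pass 1, compute $c=A^\top y$ and the FD sketch $B$. Also maintain $z\in\mathbb R^m$, initially zero: place $y_i$ in its last entry, then set $z\leftarrow Tz$ with $T$ from (2).
> 2. Set $Y_0=B^\top$. For $j=1,\dots,p-1$, use pass $j+1$ to compute
> $$Y_j=\textstyle\sum_ia_i(a_i^\top Y_{j-1})-B^\top BY_{j-1}=EY_{j-1}.$$
> 3. With $Q=[Y_0,\dots,Y_{p-2}]$ and $Z=[Y_1,\dots,Y_{p-1}]$, set
> $$\hat K=B^\top B+Z(Q^\top Z)^+Z^\top,\qquad \hat c=B^\top z+Z(Q^\top Z)^+Q^\top(c-B^\top z).$$
> For $p=1$ the second terms are absent.
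>
> **Output:** $\hat x_r=g_r(\hat K)\hat c$.

The matrix $\hat K$ has rank at most $pm$ and is kept in factored form, so the space is $O(pmd)$ words. If $pm>d$, one stores $K$ instead. Neither $r$ nor $\gamma$ is used before the output step.

The first observation is that KFD is a reweighting of the original data.

**Lemma 1.** *There is a matrix $0\preceq W\preceq I_n$, depending only on $A$, such that $\hat K=A^\top WA$ and $\hat c=A^\top Wy$. The remainder $R=K-\hat K$ satisfies $0\preceq R\preceq E$ and $RQ=0$.*

For a general perturbation of size $\Delta$, the error in $K^q$ is of order $\Delta\|K\|^{q-1}$. The relation $RQ=0$ removes every term that involves a large eigenvalue.

**Theorem 2.** *For $q=1,\dots,p$,*

$$K^q-\hat K^q=E^q-(E-R)^q.$$

*In particular, $\|K^q-\hat K^q\|\le\Delta^q$. Moreover, $\|RK^{p-1}\|\le\Delta^p$.*

Let $\hat H=\hat K+\gamma I$. Lemma 1 gives $\mathsf{bias}(\hat x_r)=\hat H^{-r}H^r\,\mathsf{bias}(x_r^\star)$, and Theorem 2 controls the singular values of $\hat H^{-r}H^r$.

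**Theorem 3.** *Let $1\le r\le p$. For all $A$, $x_0$, $\sigma$ and $\gamma$,*

$$(1+b)^{-r}\|\mathsf{bias}(x_r^\star)\|\le\|\mathsf{bias}(\hat x_r)\|\le(1+b)^r\|\mathsf{bias}(x_r^\star)\|,$$

$$\operatorname{tr}\mathsf{var}(\hat x_r)\le(1+b)^r\operatorname{tr}\mathsf{var}(x_r^\star).$$

*Consequently, if $\theta\in(0,1]$ and $m\ge1+8rd_\gamma/\theta$, then $\mathsf{MSE}(\hat x_r)\le(1+\theta)\mathsf{MSE}(x_r^\star)$.*

**Remark 1.** Shrinking the targets matters even for $r=p=1$. Theorem 2 of Dickens (2020) states a relative bias bound for $(B^\top B+\gamma I)^{-1}A^\top y$. Its proof treats a nonsymmetric matrix as symmetric, and the bias ratio can in fact be unbounded. Appendix B.3 gives an example.

### 3.1 Orders Above the Number of Passes

When $r>p$, the same sketch still applies, but the condition number enters.

**Theorem 4.** *Let $r>p$ and $\|K\|\le\kappa\gamma$, with $\kappa\ge1$. The variance bound of Theorem 3 still holds, and*

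$$\|\mathsf{bias}(\hat x_r)\|\le\Big(1+r2^r\big(b+b^p\kappa^{r-p}\big)\Big)\|\mathsf{bias}(x_r^\star)\|.$$

By (3), $m=O_{r,\theta}(1+d_\gamma\kappa^{r/p-1})$ therefore gives a factor $1+\theta$ in MSE. The next section shows that polynomial dependence on $\kappa$ is unavoidable.

## 4 Saturation of Multi-Pass Algorithms

The most favourable case for a high-order estimator is that $x_0$ lies in the span of a few dominant eigenvectors. Even there, a $p$-pass algorithm cannot do better than the $p$-th power of the eigenvalue ratio.

**Theorem 5.** *There is an absolute constant $c_0>0$ with the following property. Let $p\ge1$, $M\ge3$, $d\ge(p+1)(M+1)$, $\lambda\ge8\mu>0$ and $\rho>0$. There is a distribution over pairs $(A,x_0)$ such that, on every instance:*

1. *$K$ has $p+1$ eigenvalues in $[\lambda,2\lambda]$. The others are at most $4\mu$ and sum to at most $2pM\mu$.*
2. *$x_0$ has norm $\rho$ and lies in the span of the top $p+1$ eigenvectors.*
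3. *$Ax_0$ equals one fixed vector.*

*Let the noise be independent of $(A,x_0)$. Every $p$-pass algorithm with $s\le c_0M^2/p^3$ bits has*

$$\mathbb E\|\hat x-x_0\|^2\ge\frac{\rho^2}{2}\Big(\frac{\mu}{32\lambda}\Big)^{2p}.$$

*For $p=1$, the same holds whenever $s\le c_0Md$.*

The light rows of $A$ encode random isometries $F_p,\dots,F_1$, in that order. The last $p+1$ rows are heavy and reveal a unit vector $v_0$. One block of $x_0$ is a multiple of $F_p\cdots F_1v_0$. The first pass finds $v_0$, and each later pass can apply one more isometry, which leaves the algorithm one step short.

The obstacle is that the targets $Ax_0$ could disclose the intermediate vectors. We avoid this by extrapolation. Along the chain, an eigenvector with eigenvalue $t$ is a polynomial of degree $p$ in $t$. A suitable combination of $p+1$ top eigenvectors therefore agrees on the chain with the solution for $t=0$, and every light row gets target zero.

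Theorems 4 and 5 together give the middle rows of Table 1.

**Theorem 6.** *Fix $p\ge1$, $r>p$ and $C>1$. Let $d$ and $\kappa$ be sufficiently large, let $2p+2\le\ell\le d$, and let $\sigma>0$. Consider the guarantee*

$$\mathsf{MSE}(\hat x)\le C\cdot\mathsf{MSE}(x_r^\star)$$

*for all $x_0$ and all designs with $d_\gamma\le\ell$ and $\|K\|\le\kappa\gamma$. Put $m_*=\min\{d,\ell\kappa^{r/p-1}\}$. In $p$ passes, $O(dm_*)$ words suffice and $\Omega(m_*^2)$ bits are necessary. For $p=1$, $\Omega(dm_*)$ bits are necessary. The lower bounds use only instances in which $\gamma\|x_0\|^2/\sigma^2$ is polynomial in $d$ and $\kappa$.*

Taking $\ell=2p+2$ and $\kappa=d^{p/(r-p)}$ gives $\Omega(d^2)$ bits. On the same class, $\lceil r\rceil$ passes need only $O(d)$ words, by Theorem 3.

**Corollary 1.** *For every fixed $p$, matching PCR or gradient flow in $p$ passes requires $\Omega(d^2)$ bits, even when $d_\gamma\le2p+2$ and $\|K\|\le d\gamma$.*

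### 4.1 Saturation Under Source Conditions

Saturation is traditionally stated under a *source condition*: $x_0=K^rw$ with $\|w\|\le1$. If $\|A\|_F\le1$, projecting $x_0$ onto the exact top $m$ eigenvectors has error at most $m^{-r}$, for every $r$. In a stream, the exponent stops at the number of passes.

**Corollary 2.** *Let $r>0$, $\sigma=0$ and $\|A\|_F\le1$, and assume the source condition. Then $p$-pass KFD satisfies*

$$\|\hat K^+\hat c-x_0\|\le m^{-\min\{r,p\}}.$$

*Conversely, for every $m$ there is a dimension $d=O_p(m)$ in which every $p$-pass algorithm with $md$ bits has worst-case root-mean-square error $\Omega_{p,r}(m^{-\min\{r,p\}})$.*

## 5 Conclusion

With subquadratic memory, the highest qualification that can be matched equals the number of passes, and a deterministic extension of FD attains it. Ridge regression lies exactly at the one-pass limit.

Two questions remain open. For $1<p<r$ and $m_*\ll d$, we have not closed the gap between $m_*^2$ and $dm_*$. Our lower bound also uses a worst-case row order, and we do not know the threshold for random order.

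## References

- Ali, A., Kolter, J. Z., and Tibshirani, R. J. A continuous-time view of early stopping for least squares regression. *AISTATS*, 2019.
- Bauer, F., Pereverzev, S., and Rosasco, L. On regularization algorithms in learning theory. *J. Complexity*, 2007.
- Beckermann, B., Kressner, D., and Schweitzer, M. Low-rank updates of matrix functions. *SIAM J. Matrix Anal. Appl.*, 2018.
- Bhatia, R. *Matrix Analysis*. Springer, 1997.
- Bobkov, S. G. and Götze, F. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, 1999.
- Chen, T. and Hallman, E. Krylov-aware stochastic trace estimation. *SIAM J. Matrix Anal. Appl.*, 2023.
- Dagan, Y., Kur, G., and Shamir, O. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.
- Dereziński, M., Epperly, E. N., and Meyer, R. A. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
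- Dhillon, P. S., Foster, D. P., Kakade, S. M., and Ungar, L. H. A risk comparison of ordinary least squares vs ridge regression. *JMLR*, 2013.
- Dickens, C. Ridge regression with Frequent Directions: statistical and optimization perspectives. arXiv:2011.03607, 2020.
- Engl, H. W., Hanke, M., and Neubauer, A. *Regularization of Inverse Problems*. Kluwer, 1996.
- Ghashami, M., Liberty, E., Phillips, J. M., and Woodruff, D. P. Frequent Directions: simple and deterministic matrix sketching. *SIAM J. Comput.*, 2016.
- Guruswami, V. and Onak, K. Superlinear lower bounds for multipass graph processing. *CCC*, 2013.
- Kacham, P. and Woodruff, D. P. Sketching algorithms and lower bounds for ridge regression. arXiv:2204.06653, 2022.
- Kim, J., Fu, H., Bartlett, P., Lee, J. D., and Wu, J. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440, 2026.
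- Liberty, E. Simple and deterministic matrix sketching. *KDD*, 2013.
- Meckes, E. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
- Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- Nisan, N. and Wigderson, A. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.
- Persson, D., Chen, T., and Musco, C. Randomized block-Krylov subspace methods for low-rank approximation of matrix functions. arXiv:2502.01888, 2025.
- Plato, R. and Vainikko, G. On the regularization of projection methods for solving ill-posed problems. *Numer. Math.*, 1990.
- Price, E. and Xun, Z. Spectral guarantees for adversarial streaming PCA. arXiv:2408.10332, 2024.
- Shi, B. and Phillips, J. M. A deterministic streaming sketch for ridge regression. *AISTATS*, 2021.
- Tropp, J. A. and Webber, R. J. Randomized algorithms for low-rank matrix approximation: design, analysis, and applications. Preprint, 2023.
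- Wan, H. and Fang, C. Preconditioning and momentum are all you need for high-dimensional linear regression. arXiv:2612.08755, 2026.
- Wang, S., Gittens, A., and Mahoney, M. W. Sketched ridge regression: optimization perspective, statistical perspective, and model averaging. arXiv:1702.04837, 2017.

## A Properties of the Sketch

We repeatedly use the telescoping identity

$$X^q-Y^q=\sum_{i+j=q-1}Y^i(X-Y)X^j. \tag{5}$$

The other standard results we need are stated in Appendix E.

### A.1 Proof of Lemma 1

Throughout pass 1 we have $(B,z)=(SA,Sy)$ for the rows read so far, where $\|S\|\le1$ and $S$ depends only on $A$. Indeed, inserting a row appends the column $e_m$ to a matrix $S$ whose last row is zero, which keeps the norm at most one. Step (2) then multiplies $S$ by the contraction $T$.

Let $G=(I-S^\top S)^{1/2}$. Then $E=A^\top G^2A$ and $c-B^\top z=A^\top G^2y$. The orthogonal projector onto the range of $GAQ$ is

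$$\Pi=GAQ\,(Q^\top EQ)^+\,Q^\top A^\top G,$$

with $\Pi=0$ when $p=1$. Put $W=S^\top S+G\Pi G$, so that $0\preceq W\preceq S^\top S+G^2=I$.

Since $Z=EQ$, substitution gives $A^\top WA=\hat K$ and $A^\top Wy=\hat c$. Finally, $R=A^\top G(I-\Pi)GA$, which shows that $0\preceq R\preceq E$ and $RQ=0$. ∎

### A.2 Proof of Theorem 2

Put $E'=E-R$. Then $K=E+B^\top B$, $\hat K=E'+B^\top B$ and $0\preceq E'\preceq\Delta I$.

By Lemma 1, $RY_i=0$ for $i\le p-2$. Induction on $i$ gives $E'^{\,i}B^\top=E^iB^\top=Y_i$ for $i\le p-1$. For $j\le p-1$, identity (5) now yields

$$K^j-E^j=\sum_{i<j}Y_iBK^{j-1-i},\qquad \hat K^j-E'^{\,j}=\sum_{i<j}Y_iB\hat K^{j-1-i}.$$

Multiplying on the left by $R$ annihilates both sums. Transposing the second resulting identity, we obtain

$$RK^j=RE^j,\qquad \hat K^jR=E'^{\,j}R\qquad(0\le j\le p-1).$$

In particular, $\|RK^{p-1}\|\le\Delta^p$. For $q\le p$, two more applications of (5) give

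$$K^q-\hat K^q=\sum_{i+j=q-1}\hat K^iRK^j=\sum_{i+j=q-1}E'^{\,i}RE^j=E^q-E'^{\,q}.$$

Both $E^q$ and $E'^{\,q}$ lie between $0$ and $\Delta^qI$, so their difference has norm at most $\Delta^q$. ∎

## B Bias and Variance

### B.1 Proof of Theorem 3

**Bias.** Lemma 1 gives $\mathbb E\hat c=\hat Kx_0$, so

$$\mathsf{bias}(\hat x_r)=-\gamma^r\hat H^{-r}x_0=\hat H^{-r}H^r\,\mathsf{bias}(x_r^\star).$$

By Theorem 2 and the binomial theorem,

$$H^p-\hat H^p=(E+\gamma I)^p-(E'+\gamma I)^p.$$

Both terms on the right lie between $\gamma^pI$ and $\gamma^p(1+b)^pI$. Hence $\|H^p-\hat H^p\|\le\gamma^p((1+b)^p-1)$, and

$$\|\hat H^{-p}H^p\|=\|I+\hat H^{-p}(H^p-\hat H^p)\|\le(1+b)^p.$$

The same argument bounds $\|H^{-p}\hat H^p\|$. Fact 1 with exponent $r/p$ shows that $\hat H^{-r}H^r$ and its inverse both have norm at most $(1+b)^r$.

**Variance.** This part holds for every $r\ge1$. Since $W^2\preceq W$,

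$$\operatorname{tr}\mathsf{var}(\hat x_r)=\sigma^2\operatorname{tr}\big(g_r(\hat K)A^\top W^2A\,g_r(\hat K)\big)\le\sigma^2\sum_iV(\lambda_i(\hat K)).$$

In the variable $u=\gamma/(t+\gamma)$,

$$V(t)=\gamma^{-1}\,u\,(1-u^r)\,\psi(u),\qquad \psi(u)=\frac{1-u^r}{1-u}=r\int_0^1(1-a+au)^{r-1}\,da.$$

Let $u$ and $\hat u$ correspond to $\lambda_i(K)$ and $\lambda_i(\hat K)$. Since $0\preceq R\preceq\Delta I$, Weyl's inequality gives $u\le\hat u\le(1+b)u$. It follows that $1-\hat u^r\le1-u^r$ and $\psi(\hat u)\le(1+b)^{r-1}\psi(u)$. Thus $V(\lambda_i(\hat K))\le(1+b)^rV(\lambda_i(K))$, and we sum over $i$.

**MSE.** By (3), the stated $m$ gives $b\le\theta/(4r)$. The MSE ratio is then at most $(1+b)^{2r}\le e^{\theta/2}\le1+\theta$. ∎

### B.2 Proof of Theorem 4

Rescale so that $\gamma=1$, and write $r=q+f$ with $q=\lfloor r\rfloor$. By (5),

$$\hat H^{-r}H^r=\hat H^{-f}H^f+\sum_{i=0}^{q-1}\hat H^{-f-i-1}RH^{i+f}.$$

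Since $\|\hat H^{-1}H\|\le1+b$, Fact 1 bounds the first term by $1+b$. Every other term has norm at most $\|RH^{r-1}\|$, because $H,\hat H\succeq I$ and $i+f\le r-1$.

For $0\le t\le\kappa$ we have $(1+t)^{r-1}\le2^{r-1}(1+\kappa^{r-p}t^{p-1})$. So $H^{r-1}$ equals $I+\kappa^{r-p}K^{p-1}$ times a function of $K$ of norm at most $2^{r-1}$. Theorem 2 now gives

$$\|RH^{r-1}\|\le2^{r-1}\big(\|R\|+\kappa^{r-p}\|RK^{p-1}\|\big)\le2^{r-1}(b+\kappa^{r-p}b^p).$$

Adding the terms proves the bias bound. The variance bound was proved in B.1. ∎

### B.3 The Example for Remark 1

The version of FD in Dickens (2020) shrinks only when its buffer is full. Take a prefix $A'$ that ends with a shrinking step and leaves a sketch $B'$ whose error $E$ is not a multiple of $I$. Choose a unit vector $u$ that is not an eigenvector of $E$. Append the row $\sqrt\lambda\,u^\top$, which is stored unchanged, and let $x_0=u$.

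As $\lambda\to\infty$, the ridge bias is $O(1/\lambda)$. The bias of $(B^\top B+\gamma I)^{-1}A^\top y$ is

$$(B'^\top B'+\gamma I+\lambda uu^\top)^{-1}(E-\gamma I)u.$$

By the Sherman–Morrison formula, the inverse converges to a matrix whose kernel is $\operatorname{span}(u)$. This bias therefore has a nonzero limit, and the ratio diverges. Yet $\Delta_1\le\|A'\|_F^2$ for all $\lambda$, so for $m\ge2$ a large fixed $\gamma$ keeps $b$ as small as we like.

## C Lower Bounds

We first build a deterministic system in dimension $2p+2$. We then embed it along a hidden chain of vectors and show that the end of the chain cannot be found.

### C.1 A Small System

Write vectors of $\mathbb R^{2p+2}$ as $(\xi_0,\dots,\xi_p,h)$ with $h\in\mathbb R^{p+1}$. Let $L$ be the symmetric matrix of the quadratic form $\sum_{j=1}^p(\xi_{j-1}-\xi_j)^2$. It satisfies $\|L\|\le4$.

**Lemma 2.** *Let $\lambda\ge8\mu$. There are a matrix $\Psi\in\mathbb R^{(p+1)\times(2p+2)}$ and a unit vector $w_0$ such that:*

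1. *The columns of $\Psi$ indexed by $\xi_1,\dots,\xi_p$ vanish.*
2. *$\mu L+\Psi^\top\Psi$ has $p+1$ orthonormal eigenvectors with eigenvalues in $[\lambda,2\lambda]$, and $w_0$ lies in their span.*
3. *The coordinates $\xi_0,\dots,\xi_p$ of $w_0$ all equal some $\tau\ge(\mu/(32\lambda))^p$.*

*Proof.* For real $t$, define $\xi(t)\in\mathbb R^{p+1}$ by

$$\xi_p=1,\qquad \xi_{p-1}=1-t/\mu,\qquad \xi_{j-1}=(2-t/\mu)\xi_j-\xi_{j+1}\quad(1\le j\le p-1).$$

These equations say that, for any $h$,

$$\big(\mu L\,(\xi(t),h)\big)_j=t\,\xi_j(t)\qquad(1\le j\le p). \tag{6}$$

Each $\xi_j(t)$ is a polynomial of degree $p-j$, and $\xi(0)$ is the all-ones vector. For $t\ge2\mu$, downward induction on $j$ gives $|\xi_j(t)|\le(t/\mu)^{p-j}$.

*The eigenvectors.* Take $t_l=\lambda(1+l/p)$ for $l=0,\dots,p$. Set

$$\Lambda=\operatorname{diag}(t_l),\qquad \Xi=[\xi(t_0),\dots,\xi(t_p)],\qquad N_0=(p+1)(2\lambda/\mu)^p.$$

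Then $\|\Xi\|\le\|\Xi\|_F\le N_0$, so the matrix

$$X=\begin{bmatrix}\Xi/N_0\\ (I-\Xi^\top\Xi/N_0^2)^{1/2}\end{bmatrix}$$

is well defined and has orthonormal columns.

Let $P=X\Lambda-\mu LX$. By (6), the rows of $P$ indexed by $\xi_1,\dots,\xi_p$ vanish. The matrix $\Gamma=X^\top P=\Lambda-\mu X^\top LX$ is symmetric, and it is positive definite because $\lambda>4\mu$. Put $\Psi=\Gamma^{-1/2}P^\top$. Claim 1 holds, and

$$(\mu L+\Psi^\top\Psi)X=\mu LX+P\Gamma^{-1}\Gamma=X\Lambda.$$

*The vector $w_0$.* Let $\alpha_l=\prod_{i\ne l}t_i/(t_i-t_l)$ be the Lagrange weights for extrapolating from $t_0,\dots,t_p$ to $0$. They are exact for polynomials of degree at most $p$, so $\Xi\alpha=\xi(0)$. They also satisfy

$$|\alpha_l|=\frac{\prod_{i\ne l}(p+i)}{l!\,(p-l)!}\le\binom{2p}{p}\binom pl,\qquad\text{so}\qquad \|\alpha\|\le8^p.$$

Take $w_0=X\alpha/\|\alpha\|$, which completes Claim 2. Its $\xi$-coordinates all equal $\tau=1/(N_0\|\alpha\|)$. Since $p+1\le2^p$, Claim 3 follows. ∎

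### C.2 The Hard Distribution

Let $D_0=\dots=D_{p-1}=M$ and $D_p=d-pM-p-1\ge M$. Split $x\in\mathbb R^d$ as $(x^{[0]},\dots,x^{[p]},h)$, with $x^{[j]}\in\mathbb R^{D_j}$ and $h\in\mathbb R^{p+1}$. Let $\omega_j$ be the uniform measure on the unit sphere of $\mathbb R^{D_j}$.

Independently draw $v_0\sim\omega_0$ and Haar matrices $O_j\in SO(D_j)$ for $1\le j\le p$. Let $F_j$ consist of the first $M$ columns of $O_j$, and let $v_j=F_jv_{j-1}$. Define the isometry

$$J(\xi,h)=(\xi_0v_0,\dots,\xi_pv_p,h).$$

The stream consists of the blocks of rows $A^{(p)},\dots,A^{(1)},A^{(0)}$, in that order, where

$$A^{(j)}x=\sqrt\mu\,\big(x^{[j-1]}-F_j^\top x^{[j]}\big)\quad(j\ge1),\qquad A^{(0)}=\Psi J^\top.$$

The ground truth is $x_0=\rho Jw_0$. For $j\ge1$, block $A^{(j)}$ depends only on $O_j$. By Claim 1 of Lemma 2, block $A^{(0)}$ depends only on $v_0$.

We now check properties 1–3 of Theorem 5. Let $K'=\sum_{j\ge1}A^{(j)\top}A^{(j)}$. For $j\ge1$,

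$$A^{(j)}J(\xi,h)=\sqrt\mu\,(\xi_{j-1}-\xi_j)v_{j-1}. \tag{7}$$

The vector $A^{(j)\top}v_{j-1}$ equals $\sqrt\mu\,v_{j-1}$ in block $j-1$, equals $-\sqrt\mu\,v_j$ in block $j$, and vanishes elsewhere. Hence $K'J=\mu JL$, and so

$$KJ=J(\mu L+\Psi^\top\Psi).$$

The columns of $JX$ are therefore eigenvectors of $K$ with eigenvalues in $[\lambda,2\lambda]$, and their span contains $x_0$.

Next, $\|K'\|\le4\mu$ and $\operatorname{tr}K'=2pM\mu$. Since $K-K'$ has rank at most $p+1$, we have $\lambda_{p+1+i}(K)\le\lambda_i(K')$ for all $i\ge1$. This proves properties 1 and 2.

By (7) and Claim 3 of Lemma 2, $A^{(j)}x_0=0$ for $j\ge1$. Also $A^{(0)}x_0=\rho\Psi w_0$ is deterministic. This proves property 3. We record that

$$x_0^{[p]}=\rho\tau v_p. \tag{8}$$

### C.3 The End of the Chain Cannot Be Found

Write $\mathcal W$ for the Wasserstein-1 distance. The first lemma treats a single link.

**Lemma 3.** *Fix $1\le t\le p$. Let $O$ be a Haar matrix in $SO(D_t)$ conditioned on a set of measure $\beta>0$, and let $F$ be its first $M$ columns. For unit $v\in\mathbb R^M$, put $\chi(v)=\mathcal W(\operatorname{law}(Fv),\omega_t)$. Then every probability measure $\nu$ on the unit sphere of $\mathbb R^M$ satisfies*

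$$\int\chi\,d\nu\le\mathcal W(\nu,\omega_{t-1})+2\sqrt{\frac{C_0\ln(1/\beta)}{MD_t}},$$

*where $C_0$ is the constant in Fact 2.*

*Proof.* Let $f$ be 1-Lipschitz on $SO(D_t)$ with Haar mean zero. For $a>0$, Jensen's inequality and Fact 2 give

$$e^{a\,\mathbb Ef(O)}\le\beta^{-1}e^{C_0a^2/D_t}.$$

Optimizing over $a$ gives $\mathbb Ef(O)\le2\sqrt{C_0\ln(1/\beta)/D_t}$. By Fact 3, we can couple $O$ with an unconditioned Haar matrix $O'$ so that $\mathbb E\|O-O'\|_F$ obeys the same bound.

Let $F'$ be the first $M$ columns of $O'$. For each unit $v$ we have $F'v\sim\omega_t$, so $\chi(v)\le\mathbb E\|(F-F')v\|$. Averaging over $v$ and applying Cauchy–Schwarz,

$$\int\chi\,d\omega_{t-1}\le\frac{\mathbb E\|F-F'\|_F}{\sqrt M}\le2\sqrt{\frac{C_0\ln(1/\beta)}{MD_t}}.$$

Finally, $\chi$ is 1-Lipschitz because $F$ is an isometry. Replacing $\omega_{t-1}$ by $\nu$ therefore adds at most $\mathcal W(\nu,\omega_{t-1})$. ∎

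Now consider the following game. Player $j\ge1$ holds $O_j$ and player $0$ holds $v_0$. In each of $p$ rounds, players $p,p-1,\dots,0$ write $s$ bits each on a blackboard, in that order.

**Lemma 4.** *For every deterministic protocol and every function $\hat v$ of the final blackboard,*

$$\mathbb E\|\hat v-v_p\|^2\ge1-2\sum_{t=1}^p\sqrt{\frac{C_0ts}{MD_t}}.$$

*Proof.* Let $\mathcal G_0$ be the trivial $\sigma$-field. Let $\mathcal G_t$ be generated by the first $t$ rounds and the inputs of players $0,\dots,t-1$. Define

$$\nu_t=\operatorname{law}(v_t\mid\mathcal G_t),\qquad \eta_t=\mathbb E\,\mathcal W(\nu_t,\omega_t),$$

so that $\eta_0=0$. Let $\mathcal H_t$ be generated by $\mathcal G_{t-1}$ and the round-$t$ messages of players $p,\dots,t$. Then $\mathcal G_{t-1}\subseteq\mathcal H_t\subseteq\mathcal G_t$.

The inputs that produce a given partial blackboard form a product set. So, conditionally on any of these $\sigma$-fields, the unrevealed inputs are independent. Each has its original law, conditioned on consistency with that player's own messages so far. We use three consequences.

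1. The law of $v_{t-1}$ given $\mathcal H_t$ is $\nu_{t-1}$. Indeed, $v_{t-1}$ is determined by already revealed inputs and the input of player $t-1$, who does not speak between $\mathcal G_{t-1}$ and $\mathcal H_t$.
2. Given $\mathcal H_t$, the matrix $O_t$ is Haar conditioned on an $\mathcal H_t$-measurable set $\mathcal R_t$, of measure $\beta_t$. It has the same law given $\mathcal G_t$, because player $t$ does not speak in between.
3. We have $\mathbb E\ln(1/\beta_t)\le ts$. To see this, fix all other inputs. The $t$ messages of player $t$ then partition $SO(D_t)$ into at most $2^{ts}$ cells, and $\mathcal R_t$ is the cell containing $O_t$. The conditional expectation is the entropy of this partition.

The vector $v_{t-1}$ is $\mathcal G_t$-measurable. By item 2, $\mathcal W(\nu_t,\omega_t)=\chi(v_{t-1})$, where $\chi$ is the function of Lemma 3 for the set $\mathcal R_t$. Condition on $\mathcal H_t$ and apply item 1 and Lemma 3. Taking expectations, with item 3 and Jensen's inequality, gives

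$$\eta_t\le\eta_{t-1}+2\sqrt{\frac{C_0ts}{MD_t}}.$$

The output $\hat v$ is $\mathcal G_p$-measurable. Since $\omega_p$ has mean zero, $\|\mathbb E[v_p\mid\mathcal G_p]\|\le\min\{1,\mathcal W(\nu_p,\omega_p)\}$. Therefore

$$\mathbb E\|\hat v-v_p\|^2\ge1-\mathbb E\big\|\mathbb E[v_p\mid\mathcal G_p]\big\|^2\ge1-\eta_p.\qquad∎$$

**Proof of Theorem 5.** Condition on the noise and on the algorithm's randomness. By property 3, the whole vector $y$ is now fixed. Player $j$ can therefore run the algorithm on block $A^{(j)}$ and write down its state, so the algorithm defines a deterministic protocol.

Take $c_0=1/(64C_0)$. If $s\le c_0M^2/p^3$, then $D_t\ge M$ shows that the bound in Lemma 4 is at least $1/2$. If $p=1$, then $D_1\ge d/4$, and the same is true for $s\le c_0Md$.

Apply Lemma 4 to $\hat v=\hat x^{[p]}/(\rho\tau)$. By (8), $\mathbb E\|\hat x-x_0\|^2\ge\rho^2\tau^2/2$. The lower bound on $\tau$ in Lemma 2 completes the proof. ∎

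### C.4 Consequences

**Proof of Theorem 6.** For the upper bound, use Theorem 4 and (3), with $b_0$ a small constant multiple of $\kappa^{1-r/p}$. If this takes more space than $K$, store $K$.

For the lower bound, let $c_1\le1/(2p+2)$ be a small constant, and apply Theorem 5 with

$$M=\lfloor c_1m_*\rfloor,\qquad \mu=\frac{\ell\gamma}{4pM},\qquad \lambda=\frac{\kappa\gamma}{2},\qquad \rho^2=\Big(\frac\kappa2\Big)^{2r}\frac{\sigma^2dr}{\gamma}.$$

For large $d$ and $\kappa$ we have $M\ge3$ and $(p+1)(M+1)\le d$. We also have $\lambda\ge8\mu$, because $m_*\ge\ell$. By property 1, every instance satisfies $\|K\|\le\kappa\gamma$ and $d_\gamma\le p+1+\ell/2\le\ell$.

The filter $\phi_r$ has $V(t)\le r/\gamma$. So (4) and property 2 give, on every instance,

$$\mathsf{MSE}(x_r^\star)\le\rho^2(2/\kappa)^{2r}+\sigma^2dr/\gamma=2\rho^2(2/\kappa)^{2r}.$$

On the other hand,

$$\frac{\mu}{32\lambda}=\frac{\ell}{64pM\kappa}\ge\frac{\kappa^{-r/p}}{64pc_1}.$$

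If $s$ is within the range of Theorem 5, some instance therefore has

$$\frac{\mathsf{MSE}(\hat x)}{\mathsf{MSE}(x_r^\star)}\ge4^{-r-1}(64pc_1)^{-2p}.$$

This exceeds $C$ when $c_1$ is small enough in terms of $p$, $r$ and $C$. ∎

**Proof of Corollary 1.** Take $r=2p$. Both filters satisfy $\phi\le C_r\phi_r$ for a constant $C_r$, and $1-\phi\le2(1-\phi_1)\le2(1-\phi_r)$. By (4), their MSE is $O_r(\mathsf{MSE}(x_r^\star))$ on every instance. An algorithm that matches either one therefore matches $x_r^\star$. Apply Theorem 6 with $\kappa=d$ and $\ell=2p+2$. ∎

**Proof of Corollary 2.** Without noise, $\hat c=\hat Kx_0$. So $x_0-\hat K^+\hat c=P_0K^rw$, where $P_0$ is the orthogonal projector onto $\ker\hat K$. Since $\Delta\le1/m$, Theorem 2 gives

$$\|P_0K^p\|=\|P_0(K^p-\hat K^p)\|\le m^{-p}.$$

For $r\le p$, apply Fact 1 to $P_0$ and $K^p$ with exponent $r/p$. For $r>p$, use $\|K\|\le1$.

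For the converse, take $d=(p+1)(M+1)$, with $M=\Theta_p(m)$ large enough that $M\ge16$ and $md\le c_0M^2/p^3$. Apply Theorem 5 with $\mu=1/(4pM)$ and $\rho=\lambda^r$, where

$$\lambda=8\mu\quad\text{if }r<p,\qquad \lambda=\frac1{4p+4}\quad\text{if }r\ge p.$$

Property 1 gives $\operatorname{tr}K\le1$, and property 2 gives the source condition. The root-mean-square error is at least

$$2^{-1/2}\lambda^r\Big(\frac{\mu}{32\lambda}\Big)^p=\Omega_{p,r}\big(m^{-\min\{r,p\}}\big).\qquad∎$$

## D Finite Precision

**Proposition 1.** *Fix $p$ and $r$, let $\gamma=1$ and $pm\le d$, and let $N\ge2$ bound $n$, $d$, $\|A\|_F$ and $\|y\|$. There is a version of KFD that stores $O(pmd)$ numbers of $O_{p,r}(\log N)$ bits. Its output is within $1/N$ of a linear estimator that satisfies the upper bounds on bias and variance in Theorems 3 and 4, with each factor increased by at most $1/N$.*

*Proof.* After each row, round every stored number to a multiple of $\upsilon=N^{-a_2}$. In step 3, replace $(Q^\top Z)^+$ by $(Q^\top Z+\zeta I)^{-1}$, with $\zeta=N^{-a_1}$. Below, the exponents in $N^{O(1)}$ depend only on $p$ and $r$.

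*The first pass.* The matrices $T$ that are actually applied are still contractions depending only on $A$. Define $S$ from them as in A.1, and put $B=SA$, $z=Sy$ and $E=K-B^\top B$. Contractions do not amplify rounding errors, so the stored $B$ and $z$ are within $N^{O(1)}\upsilon$ of these.

Step $i$ removes a matrix $\delta_iP_i$ from the stored Gram matrix, where $\delta_i\ge0$ and $P_i$ is a projector of rank $m$. So $E$ is within $N^{O(1)}\upsilon$ of $\sum_i\delta_iP_i$, which gives

$$m\|E\|\le\operatorname{tr}E+N^{O(1)}\upsilon.$$

Since $0\preceq E\preceq K$, we also have $\operatorname{tr}E\le k\|E\|+\Delta_k$ for each $k<m$. Hence $\|E\|\le\Delta+N^{O(1)}\upsilon$.

*The reference estimator.* Run steps 2 and 3 exactly from this $B$ and $z$, using the regularized inverse. With $X=GAQ$, this replaces $\Pi$ in A.1 by

$$\Pi_\zeta=X(X^\top X+\zeta I)^{-1}X^\top.$$

We have $0\preceq\Pi_\zeta\preceq I$ and $\|(I-\Pi_\zeta)X\|\le\sqrt\zeta$. So Lemma 1 holds, with $\|RQ\|\le N\sqrt\zeta$ in place of $RQ=0$.

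The relation $RQ=0$ is used only in A.2. There it discards boundedly many products, each containing a factor $RY_i$ or its transpose, with all other factors of norm $N^{O(1)}$. Theorem 2 therefore holds up to an additive $N^{O(1)}(\sqrt\zeta+\upsilon)$, and so do the upper bounds on the factors in B.1 and B.2.

*The computed estimator.* The stored $c$ and $Y_j$ are within $N^{O(1)}\upsilon$ of their reference values. The computed $\hat K$ and $\hat c$ are then within $N^{O(1)}\zeta^{-2}\upsilon$ of theirs. Symmetrize the computed $\hat K$ and set its negative eigenvalues to zero, which does not increase its Frobenius error.

The function $g_r$ is bounded and Lipschitz on $[0,\infty)$. By Fact 4, the two outputs differ by at most $N^{O(1)}\zeta^{-2}\upsilon$. Choose $a_1$ large and then $a_2$ larger. All stored numbers have magnitude $N^{O(1)}$, which gives the word length. ∎

## E Standard Results

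**Fact 1** (Cordes' inequality; Bhatia, 1997, Section IX.2). *If $X,Y\succeq0$ and $0\le a\le1$, then $\|X^aY^a\|\le\|XY\|^a$.*

**Fact 2** (Meckes, 2019, Section 5.3). *There is an absolute constant $C_0$ with the following property. Let $D\ge3$, let $O$ be Haar distributed on $SO(D)$, and let $f$ be 1-Lipschitz in the Frobenius norm. Then $\mathbb Ee^{a(f(O)-\mathbb Ef(O))}\le e^{C_0a^2/D}$ for all real $a$.*

**Fact 3** (Kantorovich–Rubinstein duality). *On a compact metric space, $\mathcal W(\nu,\nu')$ is the minimum expected distance over couplings of $\nu$ and $\nu'$. It equals the supremum of $\int f\,d\nu-\int f\,d\nu'$ over 1-Lipschitz functions $f$.*

**Fact 4.** *If $X$ and $Y$ are symmetric and $g$ is $a$-Lipschitz on an interval containing their spectra, then $\|g(X)-g(Y)\|_F\le a\|X-Y\|_F$.*
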